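# Capacity and time limits of attractor transitions driven by a common input in an associative memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamura and Okada found that an input shared by all neurons can move an associative memory to its next stored pattern, even when the cross-correlation connections, of strength $\varepsilon$, are too weak to do so alone. Their theory treats finitely many patterns. We determine, up to constant factors, how far the effect extends when $N$ neurons store $\alpha N$ patterns, $0<\alpha\le1$. We take $N\to\infty$ at fixed time, with inputs chosen independently of the patterns and independent Gaussian noise of standard deviation $\Delta>0$. For $\varepsilon\le0.1$, every input needs more than $3\alpha/(2\varepsilon^2)$ steps, and no input of any duration works if $\alpha\ge\varepsilon^{4/3}$. Conversely, for fixed $\Delta\le0.1$, sufficiently small $\varepsilon$ and $\alpha\le c\varepsilon^{4/3}$, we construct an input that makes each successive transition in $O(\alpha/\varepsilon^2+\log(1/\varepsilon))$ steps, which is the optimal order. For such $\Delta$ and $\varepsilon$, the capacity for a transition within $T\ge C\log(1/\varepsilon)$ steps therefore has order $\min(T\varepsilon^2,\varepsilon^{4/3})$.

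**Keywords:** common external input, correlated noise, associative memory, storage capacity, switching time

## 1. Introduction

Synchronous firing may tell a neural network when to leave its present memory. Aoyagi and Aoki [1] showed that synchronous spikes can trigger transitions between attractors. Kawamura and Okada [2] reduced this mechanism to a common external input, added to a network with autocorrelation connections and cross-correlation connections of small strength $\varepsilon$. For three patterns and $\varepsilon=0.1$, they found stochastic transitions under a Gaussian common input. They also found empirically that the two pulses $1,\,0.5$ advance the network by one pattern. Katahira *et al.* [3] extended the mechanism to branching sequences, again with finitely many patterns. An earlier model of externally triggered transitions is due to Amit [4].

Other forms of retrieval have been studied with $p=\alpha N$ patterns. Statistical mechanics gives the capacities $\alpha\simeq0.138$ for autoassociation [5] and $\alpha\simeq0.269$ for pure sequence recall [6]. Sequences driven by delayed synapses were analyzed in [7]. More recently, Basu *et al.* [8] found that loading suppresses weakly driven transitions in Potts networks. Betteti *et al.* [9] list external control and the dependence on the number of memories as open questions for their model of sequential retrieval. We know of no capacity result for transitions driven by a common input.

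In this paper, we ask what the best common input can achieve. The signal for the next pattern has size $\varepsilon$ and the crosstalk noise has size $\sqrt\alpha$, which suggests a capacity of order $\varepsilon^2$. A long input does much better. Let $\alpha_c(\varepsilon,T)$ be the supremum of the loading rates $\alpha\le1$ at which some input, chosen independently of the patterns, retrieves the next pattern within $T$ steps in the limit $N\to\infty$. We prove

$$
c\,\min\bigl(T\varepsilon^2,\ \varepsilon^{4/3}\bigr)\ \le\ \alpha_c(\varepsilon,T)\ \le\ \min\bigl(\tfrac23T\varepsilon^2,\ \varepsilon^{4/3}\bigr).
$$

The upper bound holds for $\varepsilon\le0.1$ at every positive level $\Delta$ of independent noise. The lower bound requires $0<\Delta\le0.1$, sufficiently small $\varepsilon$ and $T\ge C\log(1/\varepsilon)$, with constants depending on $\Delta$. It is attained by sustaining the second pulse of Kawamura and Okada and adjusting its height.

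We use a single-neuron description of the type introduced by Gardner, Derrida and Mottishaw [10] and applied to sequences in [6]. We justify it by a theorem of Lovig, Wang and Fan [11]. Bounding a whole class of iterations through one scalar recursion is an idea found in Celentano, Montanari and Wu [12]; our recursion comes from monotonicity of the neuron. The exponent $4/3$ reflects a balance between a cubic gain and a loss of order $\sqrt\alpha$. The same balance is visible in the zero-temperature equation of [5].

Section 2 derives the limits that apply to every input. Section 3 constructs an input that attains their order, and §4 concludes.

## 2. Extensively loaded model with arbitrary common input

### 2.1 Model

The neurons $x_i^t=\pm1$ start from $\boldsymbol x^0=\boldsymbol\xi^1$ and obey

$$
x_i^{t+1}=\operatorname{sgn}\Bigl(\sum_{j\ne i}J_{ij}x_j^t+\zeta_i^t+\eta^t\Bigr),\qquad
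J_{ij}=\frac1N\sum_{\mu=1}^p(\xi_i^\mu+\varepsilon\xi_i^{\mu+1})\xi_j^\mu . \tag{1}
$$

Here the $\xi_i^\mu$ are independent unbiased signs, $\boldsymbol\xi^{p+1}=\boldsymbol\xi^1$, and the $\zeta_i^t\sim\mathcal N(0,\Delta^2)$ are independent. Throughout,

$$
p/N\to\alpha\in(0,1],\qquad 0<\varepsilon\le0.1,\qquad \Delta>0 .
$$

An *input* is any real sequence $(\eta^t)$ that does not depend on $N$, the patterns or the noise. Random inputs are treated in §3.3.

Superscripts on $\xi$, $m$ and $a$ are pattern indices. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put

$$
g_\tau(h)=2\Phi(h/\tau)-1,\qquad g=g_\Delta,\qquad L=1+1/\Delta,\qquad \omega=\max(\sqrt\alpha,\varepsilon).
$$

Thus $0<g'\le L$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and may change from line to line.

### 2.2 Theory

#### 2.2.1 Macroscopic description

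Take unbiased signs $\xi^1,\xi^2,\dots$, variables $\zeta^t\sim\mathcal N(0,\Delta^2)$, and a centered Gaussian process $\phi$ with covariance $\Sigma$, all independent. The *effective neuron* is defined by $x^0=\xi^1$ and

$$
x^{t+1}=\operatorname{sgn}(\theta_t+M_t+\zeta^t),\qquad
\theta_t=\sum_\mu a_t^\mu\xi^\mu+\phi_t+\eta^t,\qquad
M_t=\alpha\sum_{s<t}B_{ts}x^s . \tag{2}
$$

Its order parameters are

$$
m_t^\mu=E[\xi^\mu x^t],\qquad a_t^\mu=m_t^\mu+\varepsilon m_t^{\mu-1}\quad(m_t^0=0),\qquad Q_{ts}=E[x^tx^s].
$$

The response $G_{ts}$ is the derivative of $E[x^t]$ with respect to a constant added to $\phi_s$, with all order parameters held fixed. The equations are closed by

$$
\sum_{k\ge0}z^kB^{(k)}=(1+\varepsilon z)\bigl[I-(1+\varepsilon z)G\bigr]^{-1},\qquad B=B^{(0)}=(I-G)^{-1}, \tag{3}
$$

$$
\Sigma=\alpha\sum_{k\ge0}B^{(k)}QB^{(k)\mathsf T}\ \succeq\ \alpha BQB^{\mathsf T}. \tag{4}
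$$

Since $G$ is strictly lower triangular, this is a recursion in time. All sums are finite, and $m_t^\mu=0$ for $\mu>t+1$.

Because of the fresh noise $\zeta^t$, no state is a function of the earlier states. Hence $Q$ and $\Sigma$ are positive definite on every finite time interval. Gaussian integration by parts gives

$$
E[x^t\phi_s]=(G\Sigma)_{ts}. \tag{5}
$$

This expresses $G$ through expectations. Induction on $t$ then shows that the order parameters are continuous in the input.

**Proposition 1.** *For every input and all fixed $t,\mu$, the overlap $N^{-1}\boldsymbol\xi^\mu\cdot\boldsymbol x^t$ converges in probability to $m_t^\mu$.*

We use the following case of the state evolution theorem in [11, §3], together with the treatment of local functions in [11, §2]. Call a map *local* if:

- each output coordinate depends on boundedly many input coordinates;
- each input coordinate affects boundedly many outputs;
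- the coordinate functions have uniformly bounded Lipschitz constants and values at zero.

**State evolution [11].** Let $W$ be a $p'\times N$ matrix of independent unbiased entries $\pm N^{-1/2}$, with $p'/N\to\alpha$. For deterministic local maps $F_t,f_t$, with $F_0$ constant, consider

$$
\begin{aligned}
\hat x^t&=F_t(y^0,\dots,y^{t-1}),& z^t&=W\hat x^t-\sum_{s<t}\hat G_{ts}v^s,\\
v^t&=f_t(z^0,\dots,z^t),& y^t&=W^{\mathsf T}v^t-\sum_{s\le t}\hat A_{ts}\hat x^s .
\end{aligned}
$$

Define recursively centered Gaussian arrays $Z,Y$ with i.i.d. rows. Their time covariances are $N^{-1}E[F_t(Y)\cdot F_s(Y)]$ and $N^{-1}E[f_t(Z)\cdot f_s(Z)]$, respectively. Take

$$
\hat G_{ts}=N^{-1}E\operatorname{div}_sF_t(Y),\qquad \hat A_{ts}=N^{-1}E\operatorname{div}_sf_t(Z).
$$

Suppose that, up to a fixed time, the smallest eigenvalues of both covariances stay bounded away from zero. Then, for local maps $P_1,P_2$,

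$$
N^{-1}P_1(y)\cdot P_2(y)-N^{-1}E[P_1(Y)\cdot P_2(Y)]\to0
$$

almost surely, and likewise for $z$ and $Z$.

*Proof of Proposition 1.* Fix a horizon $T$ and an integer $k_0\ge\max(\mu,T+3)$. First replace $\operatorname{sgn}h$ in (2) by $\max(-1,\min(1,h/\kappa))$. The covariances remain positive definite. By (5) and induction, the order parameters converge to the original ones as $\kappa\to0$. We use the smoothed parameters until the last step.

Condition on the first $k_0$ patterns and on the independent noise. Let $W=(\xi_i^\nu/\sqrt N)_{k_0<\nu\le p}$, and let $S$ be the cyclic shift of its row indices. Choose

$$
f_t=\sum_{k,s}B^{(k)}_{ts}S^kz^s .
$$

Let the $i$th coordinate of $F_t$ be the smoothed neuron, with $(\xi_i^\nu,\zeta_i^s,y_i^s)$ in place of $(\xi^\nu,\zeta^s,\phi_s)$. These maps are local.

The relevant nonzero powers of $S$ have trace zero. By the law of large numbers and induction, the two covariances converge to $Q$ and $\Sigma$, while $\hat G\to G$ and $\hat A\to\alpha B$. State evolution therefore applies, and the first $k_0$ overlaps of $\hat x^t$ converge to the $m_t^\nu$. Equation (3) gives $v^t=(I+\varepsilon S)(z^t+\sum_sG_{ts}v^s)$. Thus, in Euclidean norm,

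$$
W^{\mathsf T}(I+\varepsilon S)W\hat x^t=y^t+\alpha\sum_{s\le t}B_{ts}\hat x^s+o(\sqrt N). \tag{6}
$$

The matrix $J$ is the sum of $W^{\mathsf T}(I+\varepsilon S)W$, the terms involving only the first $k_0$ patterns, and

$$
\frac\varepsilon N\bigl[\boldsymbol\xi^{k_0+1}(\boldsymbol\xi^{k_0})^{\mathsf T}+(\boldsymbol\xi^1-\boldsymbol\xi^{k_0+1})(\boldsymbol\xi^p)^{\mathsf T}\bigr].
$$

This last matrix maps $\hat x^t$ to a vector of norm $o(\sqrt N)$ in probability. Indeed, $m_t^{k_0}=0$, and cyclic symmetry bounds the mean square overlap of $\hat x^t$ with $\boldsymbol\xi^p$ by $E\|W\|^2/(p-k_0)\to0$. Also $J_{ii}\to\alpha$ uniformly, so removing the diagonal cancels the term $s=t$ in (6). Hence the field used in $F_{t+1}$ agrees, up to $o(\sqrt N)$, with the field (1) evaluated at $\hat x^t$.

Finally, put $e_t=\|\boldsymbol x^t-\hat x^t\|^2/N$ and let $\delta\ge\kappa$. The two updates can differ at a neuron only if the auxiliary field has modulus at most $\delta$, or the two fields differ by at least $\delta$. The density of $\zeta$ is bounded, and $\|J\|\le C$ with probability tending to one. Therefore

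$$
e_{t+1}\le C\delta+Ce_t/\delta^2+o(1).
$$

By induction, $e_t\to0$ in probability when $N\to\infty$ and then $\kappa\to0$. ∎

#### 2.2.2 Retarded self-interaction

To separate $M_t$ from the rest of the field, define

$$
\tilde m_{t+1}^\mu=E[\xi^\mu g(\theta_t)],\qquad \chi_t=E[g'(\theta_t)],\qquad \sigma_t=\sqrt{\Sigma_{tt}},
$$

$$
\beta_t(z)=\sum_{s\le t}B_{ts}z^{t-s}\quad(z>0),\qquad \gamma_t=\alpha\beta_t(1).
$$

**Lemma 2.** *For every input, $x^t$ is nondecreasing in each $\phi_s$ and each $\xi^\mu$. All entries of $G$, $B$ and $m$ are nonnegative. Moreover,*

$$
G_{t+1,t}\le L,\qquad |G_{t+1,t}-\chi_t|\le C\gamma_t,\qquad G_{t+1,s}\le L\alpha B_{ts}\quad(s<t), \tag{7}
$$

$$
\beta_{t+1}(z)\le1+z\Bigl(G_{t+1,t}+L\alpha\max_{s\le t}\beta_s(z)\Bigr)\beta_t(z), \tag{8}
$$

$$
-C\gamma_ta_t^\mu\le m_{t+1}^\mu-\tilde m_{t+1}^\mu\le C\gamma_ta_t^\mu+L\alpha\sum_{s<t}B_{ts}m_s^\mu, \tag{9}
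$$

$$
\sigma_t\le3,\qquad |\sigma_{t+1}-\chi_t\sigma_t|\le C(\omega+\gamma_t), \tag{10}
$$

$$
\sqrt\alpha\sum_{s\le t}B_{ts}m_s^\mu\le\sigma_t . \tag{11}
$$

*In particular, $|m_{t+1}^\mu-\tilde m_{t+1}^\mu|\le C\gamma_t$.*

*Proof.* If $a$ and $B$ are nonnegative up to time $t$, then $x^{t+1}$ has the stated monotonicity. The next entries of $m$, $G$ and $B=I+GB$ are then nonnegative. This proves the first assertions, and gives $|M_t|\le\gamma_t$.

The first two bounds in (7) follow from $G_{t+1,t}=E[g'(\theta_t+M_t)]$. Increasing $\phi_s$ with $s<t$ leaves $\theta_t$ unchanged and raises $M_t$ pathwise. Hence

$$
G_{t+1,s}\le L\alpha\sum_{u<t}B_{tu}G_{us}\le L\alpha B_{ts}.
$$

Substitution in $B=I+GB$ gives (8).

For (9), use superscripts $\pm$ for the values at $\xi^\mu=\pm1$. Then

$$
2m_{t+1}^\mu=E\bigl[g(\theta_t^++M_t^+)-g(\theta_t^++M_t^-)\bigr]+E\int_{\theta_t^-}^{\theta_t^+}g'(h+M_t^-)\,dh . \tag{12}
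$$

The first term lies between $0$ and $LE[M_t^+-M_t^-]=2L\alpha\sum_{s<t}B_{ts}m_s^\mu$. The second differs from $2\tilde m_{t+1}^\mu$ by at most $C\gamma_ta_t^\mu$.

For (10), let $z$ be independent and uniform on the unit circle, and put $X_t=\sqrt\alpha\sum_kz^k(B^{(k)}x)_t$. These variables have Gram matrix $\Sigma$ in $L^2$, and

$$
X_t=(1+\varepsilon z)\Bigl(\sqrt\alpha\,x^t+\sum_{s<t}G_{ts}X_s\Bigr).
$$

The last sum has the same norm as $\sum_sG_{ts}\phi_s$. By (5), the latter is an orthogonal projection of $x^t$, so its norm is at most one. Thus $\sigma_t\le3$. The triangle inequality and (7) give the second bound in (10).

Finally, (11) is the Cauchy–Schwarz inequality for $E[\xi^\mu(Bx)_t]$, combined with (4). ∎

### 2.3 Results

Define the *switching time* and the *switching capacity* by

$$
T_*(\alpha,\varepsilon)=\inf\{t:\ m_t^2\ge0.9\text{ for some input}\},
$$

$$
\alpha_c(\varepsilon,T)=\sup\{\alpha\in(0,1]:\ T_*(\alpha,\varepsilon)\le T\},
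$$

where $\sup\emptyset=0$. The bounds are governed by the increasing function

$$
R(r)=e^{r^2/2}\int_0^re^{-z^2/2}dz=\sum_{k\ge0}\frac{r^{2k+1}}{(2k+1)!!}=r+\frac{r^3}3+\cdots .
$$

**Theorem 3.** *Let $0<\alpha\le1$, $0<\varepsilon\le0.1$ and $\Delta>0$.*

*(a) If $r>0$ satisfies $\alpha r^2\ge\varepsilon^2+(R(r)-r)^2$, then $m_t^2\le2\Phi(r)-1$ for every input and every $t$. In particular, if $\alpha\ge\varepsilon^{4/3}$, then $m_t^2\le\varepsilon^{1/3}$ for all inputs and times, and $T_*=\infty$.*

*(b) The switching time satisfies*

$$
T_*>\frac{3\alpha}{2\varepsilon^2}\qquad\text{and}\qquad T_*\ge\frac{\log(0.9/\varepsilon)}{\log(6L)} .
$$

*Proof.* We first find a component of the crosstalk that no input can cancel. For $q\in[0,1)$, define $\ell_t\ge0$ recursively by

$$
\ell_t=(1+q\sqrt\alpha)(G\ell)_t+\sqrt{\alpha(1-q^2)}\,m_t^1 . \tag{13}
$$

We claim that $\ell\ell^{\mathsf T}\preceq\Sigma$. This holds at time zero, since $\Sigma_{00}\ge\alpha$. If it holds up to time $t$, we can write

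$$
\phi_s=\ell_sV+\phi_s^\perp\qquad(s\le t),
$$

where $V$ is standard normal and independent of $\phi^\perp,\xi,\zeta$. Integration by parts gives $E[Vx^s]=(G\ell)_s$ for $s\le t+1$. The variable $Y=\sqrt{1-q^2}\,\xi^1+qV$ has second moment one, and (13) says that $\ell=\sqrt\alpha\,B\,E[Yx]$ up to time $t+1$. The Cauchy–Schwarz inequality and (4) prove the claim on that interval.

Next, suppose that $a_s^2\le r\ell_s$ for all $s\le t$. Condition on everything except $V$ and $\xi^2$, and write $x^{t+1}=f(V,\xi^2)$. Monotonicity gives

$$
f(V,-1)\le f(V,1)\le f(V+2r,-1).
$$

Either $f$ is constant, in which case it contributes nothing below, or $f(V,\pm1)=\operatorname{sgn}(V-u\pm h)$ almost everywhere for some real $u$ and $0\le h\le r$. In the latter case the conditional expectations are

$$
E[\xi^2f]=\Phi(u+h)-\Phi(u-h),\qquad E[Vf]=\varphi(u+h)+\varphi(u-h).
$$

Their ratio is

$$
\frac{\int_0^h\cosh(uz)e^{-z^2/2}dz}{\cosh(uh)e^{-h^2/2}}\le R(h)\le R(r).
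$$

Averaging, we obtain

$$
m_{t+1}^2\le2\Phi(r)-1,\qquad m_{t+1}^2\le R(r)(G\ell)_{t+1}. \tag{14}
$$

Adding $\varepsilon m_{t+1}^1$ and using (13) gives

$$
a_{t+1}^2\le\max\left\{\frac{R(r)}{1+q\sqrt\alpha},\ \frac{\varepsilon}{\sqrt{\alpha(1-q^2)}}\right\}\ell_{t+1}. \tag{15}
$$

The initial ratio $a_0^2/\ell_0$ equals the second entry of this maximum.

For (a), choose $q=(R(r)-r)/(r\sqrt\alpha)<1$. Both entries in (15) are at most $r$. Hence $a_t^2\le r\ell_t$ for all $t$, and (14) applies.

For the particular case, take $r=1.25\,\varepsilon^{1/3}$. Then $r^2<0.34$, so

$$
R(r)-r\le\frac{r^3}{3(1-r^2/5)}\le0.36r^3.
$$

The condition in (a) follows from $0.64+0.36^2\cdot1.25^4<1$. Also $2\Phi(r)-1\le0.8r=\varepsilon^{1/3}$.

For (b), choose $q=0$ and put $r_0=\varepsilon/\sqrt\alpha$ and $r_{t+1}=R(r_t)$. Equations (14) and (15) give $m_{t+1}^2\le2\Phi(r_t)-1$. Comparison of power series gives $R(r)\le r(1-2r^2/3)^{-1/2}$ for $r^2<3/2$. Thus $R(r)^{-2}\ge r^{-2}-2/3$ for all $r>0$. If $m_T^2\ge0.9$, then $r_{T-1}>1.6$, and

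$$
\frac23>r_{T-1}^{-2}\ge\frac\alpha{\varepsilon^2}-\frac23(T-1).
$$

This is the first bound.

For the second, take $z=1/(6L)$. Equations (7) and (8) give $\beta_t(z)\le2$ by induction. Equation (12) gives $m_{t+1}^2\le L(\varepsilon+\sum_{s\le t}B_{ts}m_s^2)$. A second induction yields $z^tm_t^2\le\varepsilon$. ∎

At the value $\varepsilon=0.1$ used in [2], no input raises the next overlap above $0.47$ once $\alpha\ge0.047$. This loading rate is about one third of the autoassociative capacity.

## 3. Extensively loaded model with sustained common input

### 3.1 Model

We now fix $0<\Delta\le0.1$ and assume $\alpha\le\lambda^2\varepsilon^{4/3}$. To move from $\boldsymbol\xi^n$ to $\boldsymbol\xi^{n+1}$, we apply

$$
\eta^t=\max(a_t^n,a_t^{n+1}) \tag{16}
$$

for a prescribed number of steps, and then set the input to zero. The right-hand side is computed from the earlier inputs by the deterministic equations of §2.2. Thus (16) is an input in the sense of §2.1. Its first two values are approximately $1$ and $1/2$, as in [2].

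The input holds half of the neurons near threshold. We shall show that the next pattern then grows slightly faster than the crosstalk, until the network reaches a mixture of the two patterns. When the input is removed, the cross-correlation connections break the tie in the forward direction.

The constants $c,C$ below do not depend on $\lambda$ or $n$. We choose $\lambda\le1$ sufficiently small in terms of $\Delta$, and then take $\varepsilon$ sufficiently small. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in $\alpha$, $n$ and time. We repeatedly use

$$
\varepsilon\le\omega,\qquad \omega^2\le\varepsilon^{4/3},\qquad \omega^3\le\lambda^3\varepsilon^2 . \tag{17}
$$

### 3.2 Theory

We often omit the time index, and use a subscript $+$ for the next step. Put

$$
w=\sum_{\mu\ne n,n+1}a^\mu,\qquad \tau=\sqrt{\sigma^2+\Delta^2},\qquad
\bar g(h)=E\,g_\tau\Bigl(h+\sum_{\mu\ne n,n+1}a^\mu\xi^\mu\Bigr).
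$$

The function $\bar g$ is odd and increasing. It and its first three derivatives differ from those of $g_\tau$ by at most $Cw$. Fix the constants

$$
\chi_0=\min_{|h|\le5,\ \Delta\le\tau\le4}g_\tau'(h),\qquad c_1=\frac{\chi_0\Delta}{20},\qquad c_0=\frac{c_1\Delta}{200},\qquad K=\frac{12}{c_0}.
$$

We call the network *ready at pattern $n$* at time $t_0$ if, for some $s_0\le t_0$, the following hold.

- **(R1)** For all $s\le t_0$, we have $\gamma_s\le K\omega$ and $\sum_\mu m_s^\mu\le3$.
- **(R2)** For $s_0\le s\le t_0$, we have $m_s^n\ge0.99$, $m_s^{n+1}\le C\varepsilon$, $\sigma_s\le C\omega$ and $w_s\le C\omega^2$.
- **(R3)** For $t_0\le t\le t_0+1/\varepsilon$, and for every continuation of the input, $\sum_{s<s_0}B_{ts}\le1$.

The network is ready at pattern $1$ with $s_0=t_0=0$. Each transition below takes $O(\varepsilon^{-2/3})$ steps, so (R3) covers its whole duration.

Suppose that $m_s^n+m_s^{n+1}\ge c_0$ from time $s_0$ to the present. By (11), (R3) and $B_{tt}=1$,

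$$
\gamma_t\le2\alpha\sum_{s_0\le s\le t}B_{ts}\le\frac4{c_0}\,\omega\sigma_t\le K\omega . \tag{18}
$$

This controls the retarded interaction throughout a long transition. In particular, (10) becomes

$$
|\sigma_+-\chi\sigma|\le C\omega . \tag{19}
$$

The trapezoidal rule gives $|\tilde m_+^\mu-\chi a^\mu|\le C(a^\mu)^3$. Sum (9) over $\mu\ne n,n+1$, using (R1) and (R3) for the times before $s_0$. With $\bar w=\max_{s_0\le s\le t}w_s$, this gives

$$
w_+\le(\chi+Cw^2+C\omega)w+C\gamma\bar w+C\omega^2+\varepsilon m_+^{n+1}. \tag{20}
$$

#### 3.2.1 With common input ($\eta^t\ne0$)

Write $a=\max(a^n,a^{n+1})$ and $b=\min(a^n,a^{n+1})$, so that $\eta=a$.

**Lemma 4.** *If $w=o(1)$ and $\gamma\le K\omega$, then*

$$
b_+\ge(\chi+cb^2-C\omega)\,b . \tag{21}
$$

*Also $\chi\ge\chi_0$ and $\chi\sigma\le\varphi(0)+\varphi(2a/\tau)+o(1)$. If $b+\sigma\le\Delta/10$, then $\chi\ge3$.*

*Proof.* Let $\tilde a,\tilde b$ be the values of $\tilde m_+$ for the patterns with coefficients $a,b$. Define the even function

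$$
\psi(h)=\tfrac12\bar g'(h)+\tfrac14\bar g'(2a+h)+\tfrac14\bar g'(2a-h).
$$

Averaging over the two pattern signs gives

$$
\begin{gathered}
\chi=\psi(b),\qquad \tilde b=\int_0^b\psi(h)\,dh,\\
\tilde a=\frac{\bar g(2a+b)+\bar g(2a-b)}4,\qquad
\tilde a-\tilde b=\frac{\bar g(2a-b)-\bar g(b)}2 .
\end{gathered} \tag{22}
$$

First let $w=0$, and put $y=h/\tau$ and $A=2a/\tau$. Then

$$
\tau\psi(h)=\varphi(y)\bigl(1+e^{-A^2/2}\cosh Ay\bigr).
$$

For $0\le y\le A/2$, convexity of $\sinh$ gives $Ae^{-A^2/2}\sinh Ay\le y$. The derivative of the right-hand side in $y$ is therefore at most $-y\varphi(y)e^{-A^2/2}$. Hence $\psi'(h)\le-ch$ on $[0,a]$. This persists for $w=o(1)$, because $\psi'(0)=0$ and $\psi''$ changes by $O(w)$. Consequently,

$$
\tilde b-\chi b=\int_0^b[\psi(h)-\psi(b)]\,dh\ge cb^3 .
$$

Equation (22) also gives $\tilde a-\tilde b\ge c(a-b)$, so $\tilde a-C\gamma a\ge\tilde b-C\gamma b$. By (9), both new overlaps are at least $\tilde b-C\gamma b$. This proves (21).

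The bound $\chi\ge\chi_0$ follows from the definition of $\chi_0$. The next bound follows from $\chi\sigma\le\tau\psi(0)$. The last follows from $\chi\ge\varphi(b/\tau)/\tau-o(1)$ and $\Delta\le0.1$. ∎

**Lemma 5.** *Start from a ready state and apply (16). Throughout the driving period,*

$$
m^n\ge c_0,\qquad w\le\varepsilon^{1/4}b . \tag{23}
$$

*After at most $C(\omega^2/\varepsilon^2+\log(1/\varepsilon))$ steps,*

$$
b\ge0.45,\qquad \sigma\le C\omega,\qquad w\le2\varepsilon,\qquad 0.4\,\varepsilon\le a^{n+1}-a^n\le2\varepsilon . \tag{24}
$$

*Proof.* We prove (23) by induction on time. It holds at $t_0$. If it holds up to the present, then (18)–(21) are available for the next step. We use these to control $\rho=\sigma/b$, then $m^n$, and finally $w$.

*Step 1: the noise-to-signal ratio.* Initially $b\ge0.99\,\varepsilon$. Let $t_1$ be the first time at which $b+\sigma>\Delta/10$. Before $t_1$,

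$$
b_+\ge2b,\qquad \rho_+\le(1+C\omega)\rho+C\omega/b .
$$

Thus $t_1-t_0\le C\log(1/\varepsilon)$, and $\rho\le C\omega/\varepsilon$ up to time $t_1$.

From $t_1$ on, $b+\sigma\ge c_1$. Indeed, $(b+\sigma)_+\ge\chi(b+\sigma)-C\omega$, where $\chi\ge3$ if $b+\sigma\le\Delta/10$ and $\chi\ge\chi_0$ otherwise. Hence

$$
\frac{c_1}{1+\rho}\le b\le\frac5{1+\rho}. \tag{25}
$$

As long as $\rho\le C\omega/\varepsilon$, equations (17) and (25) imply

$$
b^2\ge c\,\varepsilon^2/\omega^2\ge c\max(\varepsilon^{2/3},\ \omega/\lambda^3). \tag{26}
$$

For small $\lambda$, the cubic gain in (21) therefore dominates the loss:

$$
b_+\ge(\chi+cb^2)b,\qquad \rho_+\le\rho-\frac{c\rho}{(1+\rho)^2}+C\omega(1+\rho). \tag{27}
$$

Since $\omega\rho^2\le C\lambda^3$, a sufficiently small $\lambda$ gives

$$
\rho_+\le\rho-c/\rho\quad(\rho\ge1),\qquad \rho_+\le(1-c)\rho+C\omega\quad(\rho\le1). \tag{28}
$$

Thus $\max(\rho,1)$ never increases after $t_1$, which preserves the assumed bound on $\rho$. By (25),

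$$
b_t\ge c_1b_s/10\qquad(t_1\le s\le t). \tag{29}
$$

*Step 2: the present pattern survives.* Up to and including the first time at which $b>\Delta/10$, we have $m^n\ge0.47\ge\tau$. Indeed, if these inequalities hold and $b\le\Delta/10$, then $a=a^n$. Equation (22) and Lemma 4 give

$$
m_+^n\ge\Phi(1.9)-\tfrac12-o(1)>0.47,
$$

$$
\tau_+^2\le[\varphi(0)+\varphi(2)]^2+0.01+o(1)<0.47^2 .
$$

After that time, (29) gives $m^n\ge b-\varepsilon\ge c_1\Delta/100-\varepsilon\ge c_0$. This proves the first part of (23) at the next step. It also implies $m_+^{n+1}\le Cb_+$.

*Step 3: the other patterns stay small.* Before $t_1$, equations (20) and (21) give

$$
\frac{\bar w_+}{b_+}\le(1+Cb^2+C\omega)\frac{\bar w}b+\frac{C\omega^2}b+C\varepsilon .
$$

Since $b$ at least doubles at each of these steps, the product of the prefactors is bounded. Up to time $t_1$ we therefore have

$$
\bar w/b\le C\bigl(\omega^2/\varepsilon+\varepsilon\log(1/\varepsilon)\bigr)\le\varepsilon^{1/4}.
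$$

Afterwards, (29) gives $\bar w\le C\varepsilon^{1/4}b$. Also $\omega^2/b\le C\omega^3/\varepsilon\le C\varepsilon$. Equations (20) and (27) yield

$$
\frac{w_+}{b_+}\le\varepsilon^{1/4}\Bigl[1-cb^2+C\bigl(\varepsilon^{1/2}b^2+\omega+\varepsilon^{3/4}\bigr)\Bigr].
$$

By (26), the bracket is at most one. This closes the induction.

*Step 4: the mixture forms.* By (28), $\rho^2$ decreases by at least $c$ per step while $\rho\ge1$. After $C(\omega^2/\varepsilon^2+\log(1/\varepsilon))$ steps, we have $\sigma\le C\omega$ and $b\ge c$, and these bounds persist. Since $\tilde b\ge\bar g(b)/2$,

$$
b_+\ge\Phi(b/\Delta)-\tfrac12-o(1)\ge\min(2b,\,0.45).
$$

Thus $b\ge0.45$ after a bounded number of further steps.

Now $\bar g'\le0.01$ on $[b,\infty)$, and (18) gives $\gamma\le C\omega^2$. Put $D=|m^{n+1}-m^n|$, so that $a-b\le D+\varepsilon$. Equations (9), (20) and (22) give

$$
D_+\le0.01(D+\varepsilon)+C\omega^2,\qquad w_+\le0.02\,w+\varepsilon+C\omega^2 .
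$$

As $\omega^2=o(\varepsilon)$, another $C\log(1/\varepsilon)$ steps give $D\le0.02\,\varepsilon$ and $w\le2\varepsilon$. Finally,

$$
a^{n+1}-a^n=m^{n+1}-m^n+\varepsilon(m^n-m^{n-1}), \tag{30}
$$

where $m^n\ge0.44$ and $m^{n-1}\le w$. This proves (24). ∎

#### 3.2.2 Without common input ($\eta^t=0$)

**Lemma 6.** *Remove the input once (24) has been reached. Within $C\log(1/\varepsilon)$ further steps,*

$$
m^{n+1}\ge0.99,\qquad \sum_{\mu\ne n+1}m^\mu\le0.01,\qquad \sigma\le C\omega .
$$

*The bounds in (R1) hold throughout the transition.*

*Proof.* Put $u=a^{n+1}+a^n$ and $d=a^{n+1}-a^n\le u$. At zero input,

$$
\tilde m_+^{n+1}+\tilde m_+^n=\bar g(u),\qquad \tilde m_+^{n+1}-\tilde m_+^n=\bar g(d),\qquad \chi=\tfrac12[\bar g'(u)+\bar g'(d)]. \tag{31}
$$

We maintain by induction

$$
\begin{gathered}
m^n+m^{n+1}\ge0.65\ge\tau,\qquad d\ge0.4\,\varepsilon,\\
\sigma\le C\omega d/\varepsilon,\qquad w\le\min\bigl(Cd,\ 1/\log(1/\varepsilon)\bigr).
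\end{gathered} \tag{32}
$$

These hold initially by (24), and they make (18)–(20) available. The first pair of bounds persists because

$$
2\Phi(1)-1>0.682,\qquad [\varphi(0)+\varphi(1)]^2+0.01<0.65^2 .
$$

Equations (17), (18) and (32) give $\gamma\le C\varepsilon^{1/3}d$. Then (20) gives

$$
w_+\le(\chi+o(1))w+C\varepsilon^{1/3}d+2\varepsilon .
$$

In particular, $\varepsilon m_+^{n-1}\le\varepsilon w_+=o(1)d$. By (9), (30) and (31),

$$
g_\tau(d)-o(1)d\le d_+\le Cd .
$$

The function $g_\tau$ is strictly concave on $(0,\infty)$. Hence $g_\tau(d)\ge0.682\min(d/0.65,1)$. Since $0.65\le u\le3$, concavity also gives

$$
\frac{g_\tau(d)}d\ge\frac12\Bigl[g_\tau'(d)+\frac{g_\tau(u)}u\Bigr]\ge\frac12[g_\tau'(d)+g_\tau'(u)]+c .
$$

It follows that

$$
d_+\ge\min(1.04\,d,\ 0.67),\qquad d_+\ge(\chi+c)d .
$$

The difference $d$ thus grows faster than both sources of interference:

$$
\frac{\sigma_+}{d_+}\le(1-c)\frac\sigma d+\frac{C\omega}d,\qquad
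\frac{w_+}{d_+}\le(1-c)\frac wd+C\varepsilon^{1/3}+\frac{C\varepsilon}d . \tag{33}
$$

These preserve the bounds on $\sigma/d$ and $w/d$ in (32). There is no circular choice of constants, since those in (32) enter only through terms that are $o(1)$.

After $j$ steps, we have $w/d\le C(1-c)^j+C\varepsilon^{1/3}$ and $d\le\min(2,C^{j+1}\varepsilon)$. Their product gives $w\le C\varepsilon^c$, uniformly in $j$. This closes the induction.

After $C\log(1/\varepsilon)$ steps, $d\ge0.67$ and, by (33), $\sigma\le C\omega$. One more step gives

$$
m^{n+1}-m^n\ge g(0.67)-o(1)>0.999.
$$

Together with $w=o(1)$, this proves the stated bounds. Throughout both stages, (R1) follows from (18) and $\sum_\mu m^\mu\le2+w$. ∎

It remains to show that a pause erases the influence of the completed transition.

**Lemma 7.** *Suppose that (R1) holds up to time $t_*$, and that at this time*

$$
m^n\ge0.99,\qquad U:=\sum_{\mu\ne n}m^\mu\le0.01,\qquad \sigma\le C\omega .
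$$

*Under zero input, $m^n\ge0.99$ at all later times. The network is ready at pattern $n$ at every sufficiently late time $t_0$.*

*Proof.* Under these bounds, $|\sum_\mu a^\mu\xi^\mu|\ge0.9$, even if the signs other than $\xi^n$ range over $[-1,1]$. Hence $\chi\le0.1$, $\tilde m_+^n\ge0.999$, and $\tilde m_+^\mu\le0.1a^\mu$ for $\mu\ne n$. Lemma 2 gives

$$
\gamma_+\le\alpha+\gamma/2,\qquad \sigma_+\le0.1\,\sigma+C\omega,\qquad U_+\le0.2(U+2\varepsilon)+C\gamma .
$$

The hypotheses, including (R1), therefore persist. Eventually $\gamma\le3\alpha$ and $U\le C\varepsilon$.

For $U_2=\sum_{\mu\ne n,n+1}m^\mu$, we likewise have $(U_2)_+\le0.2w+C\gamma$ and $w\le U_2+\varepsilon U$. Thus $w\le C\omega^2$ eventually, and (R2) holds from some time $s_0$ on. Its constants come from the limiting values of these contractions, so they do not grow with $n$.

For (R3), choose $z\in(1,2]$ with $z^{t_*}\le2$. Then $\alpha\beta_s(z)\le2K\omega$ for $s\le t_*$. During the pause, (7) and (8) give $\beta_{t+1}(z)\le1+\beta_t(z)/2$, so this bound persists up to any $t_0$.

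Over the following $1/\varepsilon$ steps, (8) and $G_{t+1,t}\le L$ bound $\beta_t(z)$ by a finite number independent of $t_0$ and of the input. Therefore

$$
\sum_{s<s_0}B_{ts}\le z^{-(t_0-s_0)}\beta_t(z)\le1
$$

when $t_0$ is sufficiently large. ∎

### 3.3 Results

**Theorem 8.** *Let $0<\Delta\le0.1$. There are constants $c,C,\varepsilon_0>0$, depending only on $\Delta$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le c\varepsilon^{4/3}$.*

*(a) Without common input, $m_t^1\ge0.99$ for all $t$.*

*(b) There are an input with $0\le\eta^t\le1+\varepsilon$ and times $0=T_1<T_1'<T_2<T_2'<\cdots$ such that, for every $n$,*

$$
T_n'-T_n\le C\Bigl(\frac\alpha{\varepsilon^2}+\log\frac1\varepsilon\Bigr),\qquad
m_t^{n+1}\ge0.99\quad(T_n'\le t\le T_{n+1}).
$$

*Proof.* Part (a) is Lemma 7 with $t_*=0$. For (b), start from the ready state at time zero and apply Lemmas 5, 6 and 7 repeatedly. The time bound follows from $\omega^2/\varepsilon^2=\max(\alpha/\varepsilon^2,1)$. ∎

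Theorems 3 and 8 together determine the order of the optimal performance.

**Corollary 9.** *Fix $0<\Delta\le0.1$ and let $\varepsilon$ be sufficiently small. With constants depending only on $\Delta$,*

$$
T_*(\alpha,\varepsilon)\asymp\frac\alpha{\varepsilon^2}+\log\frac1\varepsilon\qquad\text{for }0<\alpha\le c\varepsilon^{4/3},
$$

*whereas $T_*=\infty$ for $\varepsilon^{4/3}\le\alpha\le1$. For $T\ge C\log(1/\varepsilon)$,*

$$
c\min(T\varepsilon^2,\varepsilon^{4/3})\le\alpha_c(\varepsilon,T)\le\min\bigl(\tfrac23T\varepsilon^2,\varepsilon^{4/3}\bigr).
$$

The same scale decides whether the stochastic transitions of [2] can occur.

**Corollary 10.** *Let the $\eta^t\sim\mathcal N(0,\delta^2)$, $\delta>0$, be independent of one another, of the patterns and of $\zeta$.*

*(a) If $\varepsilon\le0.1$ and $\varepsilon^{4/3}\le\alpha\le1$, then $\operatorname{Prob}[N^{-1}\boldsymbol\xi^2\cdot\boldsymbol x^t\ge1/2]\to0$ for every fixed $t$.*

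*(b) Under the assumptions of Theorem 8, $\liminf_{N\to\infty}\operatorname{Prob}[N^{-1}\boldsymbol\xi^2\cdot\boldsymbol x^{T_1'}\ge0.9]>0$.*

*Proof.* Condition on the input and apply Proposition 1. Part (a) follows from Theorem 3(a) and dominated convergence. For (b), continuity gives $m_{T_1'}^2>0.95$ on a neighborhood of the first $T_1'$ values of the constructed input. This neighborhood has positive Gaussian probability. ∎

## 4. Conclusion

We have determined, up to constant factors, how far transitions by a common input extend to extensive loading, for weak cross-correlations and weak independent noise. The capacity grows in proportion to the time allowed, as $T\varepsilon^2$, and saturates at order $\varepsilon^{4/3}$. A sustained version of the two-pulse input attains both orders. No other input improves them, because any input that amplifies the signal also amplifies the crosstalk component (13).

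The results take $N\to\infty$ before the time grows. They cover any fixed number of successive transitions, but not durations that increase with $N$ or inputs adapted to the realized patterns. The bounds of §2 apply at $\varepsilon=0.1$, whereas the construction is proved only for sufficiently small $\varepsilon$. We have not determined the optimal constants or the shortest pause between transitions.
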